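# Efficiency Bounds and Their Attainment in Nonparametric Copula Estimation for Mixed Claim Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Insurance claims have an atom at zero whose size depends on rating variables, and a single copula is often used to link the claims from several coverages. The partial empirical copula of Yang (2022) estimates this copula consistently, but at each point it discards the policies whose probabilities of zero are too large. We determine how accurately the copula can be estimated on the region where that estimator applies. For known margins, we find the exact local asymptotic minimax risk, over neighborhoods in the uniform distance, for every copula, every fixed dimension, and every covariate distribution. One explicit estimator, computed by ridge regression, attains it. Under either of two positivity conditions, one of which allows every copula, this risk agrees with the classical semiparametric information bound. Some condition is necessary: for a portfolio with three coverages, no estimator attains the classical bound at every copula. For regular parametric regression margins, and under the second positivity condition, we obtain jointly efficient estimators of the copula and the regression coefficients. In a bivariate example with known margins and 70% zeros, the asymptotic variance falls by a factor of 31.

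**KEYWORDS:** Copula regression; Local asymptotic minimax; Multivariate censoring; Semiparametric efficiency; Zero-inflation

## 1. Introduction

An insurer that sells several coverages to one customer needs to know how the resulting claims move together. Each claim is zero with substantial probability and continuous otherwise, and its distribution varies with the policyholder's characteristics. A common approach is to model each margin by regression and join the margins with a copula that does not depend on covariates (Shi 2016).

Checking such a model requires a nonparametric benchmark. Yang (2022) supplied one, the partial empirical copula, and found that its variance is large when zeros are frequent and increases with the number of coverages. This leaves a basic question. How much of the loss is forced by the zeros, and what is the best benchmark the data can provide?

The question is closely related to multivariate censoring. A zero claim censors a latent uniform variable from the left, and the partial empirical copula is a version of the reduced-sample estimator of Kaplan and Meier (1958). In one dimension, the product-limit estimator is the efficient alternative. In two dimensions, the explicit estimators of Dabrowska (1988) and Prentice and Cai (1992) are in general inefficient (Gill, van der Laan, and Wellner 1995).

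The closest earlier result is due to van der Laan (1996), who proved efficiency of a modified bivariate maximum likelihood estimator under regularity conditions on the underlying distributions. Quale, van der Laan, and Robins (2006) obtained efficiency at a working model, and a recent bivariate proposal again uses preliminary estimates of conditional distributions (arXiv:2612.23427). Berrett (2024) studied efficiency with finitely many missingness patterns and a sample of complete cases. For continuous outcomes, Bickel, Ritov, and Wellner (1991) treated known margins, and Medovikov, Panchenko, and Prokhorov (2024) treated parametric margins with an unknown copula.

These results do not settle the question for claim data. The dimension is arbitrary, and common shocks can make the copula singular. Usually no policy has the smallest probability of zero in all coverages at once, so there are no complete cases. Finally, the censoring points and the residuals both depend on regression coefficients.

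This article has four main results.

1. For known margins, we identify the exact local minimax risk over neighborhoods in the uniform distance, and we give an estimator that attains it. No assumption is made on the copula or the covariate distribution (Theorems 2.1 and 2.2).
2. Under either of two positivity conditions, the estimator is also efficient in the sense of the convolution theorem (Theorem 2.3).
3. Without such a condition, the classical information bound can be unattainable, although the target is linear and estimable at rate $\sqrt n$ (Theorem 2.4).
4. For regular parametric margins satisfying the second positivity condition, the copula and the coefficients can be estimated efficiently together (Theorem 2.5).

The construction is simple. Partial empirical copulas computed on different subportfolios estimate the same quantity, so their differences can serve as control variates. We show that these differences, together with the uniformity of the margins, exhaust the possible improvement.

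Several of our tools are borrowed. Efficiency through many moment restrictions and multinomial approximation goes back to Chamberlain (1987); see also Chen and Santos (2018). Peng and Schick (2002) used growing least squares corrections for known margins, Carrasco and Florens (2000) regularized the moment covariance, and van der Laan (1996) rounded censoring points to a lattice. Theorem 2.4 adapts the prior constructions of Ritov and Bickel (1990) and Robins and Ritov (1997).

Section 2 presents the estimator and its properties. Section 3 evaluates the gain in an example, and Section 4 concludes. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Marginal Models

Let $X\in\mathbb R^q$ have distribution $\mu$, and let $Y=(Y_1,\dots,Y_d)$, $d\ge2$, be the claims. The conditional distribution $F_j(\cdot|x)$ of $Y_j$ is supported on $[0,\infty)$. It has mass $p_j(x)\in[0,1]$ at zero and no other atom. A copula $C$ that does not change with covariates means that
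$$
Y_j=F_j^{-1}(U_j|X),\qquad U\sim C,\qquad U\text{ independent of }X.
$$
We observe $n$ independent copies of $(X,Y)$. Both $C$ and $\mu$ are unknown. The margins are treated as known until Section 2.4.

Put $P_j=p_j(X)$ and $R_j=F_j(Y_j|X)$. With maxima and inequalities taken coordinatewise,
$$
R=U\vee P, \tag{1}
$$
and observing $(X,Y)$ is equivalent to observing $(X,R)$. Let $G(u)=\Pr(P\le u)$. Fix $\pi\in(0,1]$ and set
$$
V=\{u\in[0,1]^d:G(u)\ge\pi\}.
$$

Write $\mathbb P_n$ for the sample average. The partial empirical copula and its influence function are
$$
\tilde C(u)=\frac{\mathbb P_n1(R\le u)}{\mathbb P_n1(P\le u)},\qquad
\psi_u=\frac{1(R\le u)-C(u)1(P\le u)}{G(u)}, \tag{2}
$$
with $0/0=0$. Its asymptotic variance is $C(u)\{1-C(u)\}/G(u)$. The covariance displayed in Yang (2022, Theorem 2.1) corresponds to a nonrandom denominator. We compare with the smaller variance just given.

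### 2.2. Nonparametric Copula Estimation

Fix a nonincreasing, twice continuously differentiable function $\kappa$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. For an integer $k\ge1$ and $v\in\{0,1/k,\dots,1\}^d$, define
$$
w=\prod_{j=1}^d\kappa\{k(P_j-v_j)\},\qquad
g=\prod_{j=1}^d\kappa\{k(R_j-v_j)-1\}.
$$
These are smooth versions of $1(P\le v)$ and $1(R\le v)$. When $w>0$, replacing $R$ by $U$ does not change $g$. Hence $E(wg|X)=\gamma w$ exactly, where $\gamma$ is the mean of $g$ evaluated at $U$.

Let $a_1,a_2,\dots$ list the indicators of the boxes in $\mathbb R^q$ with rational corners. Each $a=a_i(X)$ selects a subportfolio. Comparing it with the whole portfolio gives a contrast $M$ with influence function $\chi$:
$$
\begin{aligned}
M&=\mathbb P_n(w)\,\mathbb P_n(awg)-\mathbb P_n(aw)\,\mathbb P_n(wg),\\
\chi&=E(w)\,awg+E(awg)\,w-E(wg)\,aw-E(aw)\,wg\\
&=\{aE(w)-E(aw)\}\,w\,(g-\gamma).
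\end{aligned} \tag{3}
$$
Call $v$ *marginal* if at most one of its coordinates is below 1. For such $v$, the value $\gamma$ is known, and we also use
$$
M=\mathbb P_n\chi,\qquad \chi=w(g-\gamma). \tag{4}
$$
In both cases $|\chi|\le1$ and $E(\chi|X)=0$.

Stack all the contrasts with $k\le k_n$ and $i\le k_n$ into vectors, again denoted by $M$ and $\chi$. Their length $K$ is of order $k_n^{d+2}$. Throughout, $k_n$ is any sequence such that
$$
k_n\to\infty,\qquad K^7/n\to0.
$$
Let $\hat\chi$ and $\hat\psi_u$ be the sample versions of $\chi$ and $\psi_u$, using the first expression for $\chi$ in (3). Put $\hat\Sigma=\mathbb P_n(\hat\chi\hat\chi^\top)$. The proposed estimator is
$$
\hat C(u)=\tilde C(u)-\hat\alpha_u^\top M,\qquad
\hat\alpha_u=(\hat\Sigma+I/K)^{-1}\mathbb P_n(\hat\chi\hat\psi_u). \tag{5}
$$
One matrix inversion serves all $u$, and no density is estimated.

### 2.3. Asymptotic Results With Known Margins

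Let $\mathcal N$ be the closed linear span in $L_2$ of all the functions $\chi$ in (3) and (4). Let $\Pi$ be the orthogonal projection onto $\mathcal N$, and put
$$
\phi_u=\psi_u-\Pi\psi_u.
$$

**Theorem 2.1.** *For every $C$ and $\mu$, the process $\sqrt n(\hat C-C)$ converges weakly in $\ell^\infty(V)$ to a tight centered Gaussian process $\mathbb C$ with covariance $E(\phi_u\phi_v)$. With $\hat\phi_u=\hat\psi_u-\hat\alpha_u^\top\hat\chi$, the covariance is consistently estimated by $\mathbb P_n(\hat\phi_u\hat\phi_v)$.*

The next theorem shows that this limit is optimal. Let $\|\cdot\|$ denote either the $L_2(V)$ norm or the supremum over a nonempty subset of $V$, possibly a single point. Let $\mathcal B_\varepsilon$ be the set of copulas within uniform distance $\varepsilon$ of $C$.

**Theorem 2.2.** *Fix any $C$ and $\mu$. For every $\varepsilon>0$ and every sequence of estimators $T_n$, even one constructed with knowledge of $C$ and $\mu$,*
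$$
\liminf_{n\to\infty}\ \sup_{C'\in\mathcal B_\varepsilon} nE_{C'}\|T_n-C'\|^2\ \ge\ E\|\mathbb C\|^2. \tag{6}
$$
*The estimator (5) attains this bound:*
$$
\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{C'\in\mathcal B_\varepsilon} nE_{C'}\|\hat C-C'\|^2=E\|\mathbb C\|^2. \tag{7}
$$

Here the neighborhoods shrink after $n\to\infty$, as in Koshevnik and Levit (1976). The more familiar notion of efficiency uses paths of observation laws that are differentiable in quadratic mean (van der Vaart 1998, chap. 25). A *gradient* of a parameter is a function whose inner product with the score of each path equals the derivative of the parameter along that path. The *efficient influence function* is the gradient in the closed linear span of the scores. Its variance is the *information bound*.

**Assumption 2.1.** There is $m\in[0,1)^d$ with $P\ge m$ almost surely such that, with $W=U\vee m$, one of the following holds.

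(a) $\Pr(P=m)>0$.

(b) All $P_j$ are bounded by some $\bar p<1$. For each $t<1$ there is $c_t>0$ such that, for every $J\subsetneq\{1,\dots,d\}$,
$$
\Pr(U_j\le m_j\text{ for all }j\notin J\mid W_J)\ge c_t
\quad\text{a.s. on }\{W_j\le t\text{ for all }j\in J\}.
$$

Condition (a) places no restriction on the copula. Condition (b) needs no complete cases. It holds whenever the $P_j$ stay in a compact subset of $(0,1)$, and $C$ and its lower-dimensional margins have continuous positive densities on the open cubes. This includes the nondegenerate Gaussian, $t$, Frank, Gumbel, and Joe copulas, and the Clayton copula with positive parameter.

**Theorem 2.3.** *Under Assumption 2.1, $\phi_u$ is the efficient influence function of $C(u)$ for every $u\in V$. The estimator $\hat C$ is regular and efficient in $\ell^\infty(V)$ in the sense of the convolution theorem.*

*Remark.* If the contrasts (4) are omitted, Theorems 2.1 and 2.3 hold in the model where $U$ has an arbitrary distribution on $(0,1)^d$. The proofs lose the steps concerning uniform margins, and the marginal distribution functions of $U$ replace the identity in (A.3). After reversing the axes, this gives an efficient estimator for right-censored data in any dimension, provided the censoring times are recorded. Under (a), no smoothness of either distribution is needed.

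Assumption 2.1 cannot simply be dropped. In the following portfolio, each policy holds two of three coverages.

**Theorem 2.4.** *Let $d=3$ and $u=(\frac12,1,\frac12)$. Let $P$ take the values $(1,\frac14,\frac14)$, $(\frac14,1,\frac14)$, and $(\frac14,\frac14,1)$ with equal probabilities. There is a family of copulas, at each of which the information bound for $C(u)$ is at most $3/32$, with the following property. For every sequence of estimators $T_n$, some member of the family satisfies*
$$
\liminf_{n\to\infty}\Pr\{\sqrt n\,|T_n-C(u)|\le1\}\le\Pr\{|N(0,45/256)|\le1\}.
$$
*Since $45/256>3/32$, no estimator attains the information bound at every copula.*

Thus the bound in Theorem 2.2 is attainable throughout the model, whereas the classical bound is not.

### 2.4. Asymptotic Results With Estimated Margins

Now let the margins be $F_j(y|x,\beta)$, with an unknown Euclidean parameter whose true value is $\beta_0$.

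**Assumption 2.2.** For $\beta$ near $\beta_0$, each $F_j(y|x,\beta)$ has two continuous derivatives in $\beta$, bounded uniformly in $(x,y,\beta)$. Each $p_j(X,\beta)$ has a density, bounded uniformly in $\beta$. An estimator $\tilde\beta=\beta_0+O_P(n^{-1/2})$ is available.

**Assumption 2.3.** With $C$ and $\mu$ fixed, the law of $(X,Y)$ is differentiable in quadratic mean at $\beta_0$, with score $S$. The matrix $\sum_jE(S_jS_j^\top)$ is nonsingular, where $S_j=E(S|X,Y_j)$.

The initial estimator can come from separate marginal fits. Evaluate $\hat\Sigma$ and $\hat D=\partial M/\partial\beta^\top$ at $\tilde\beta$, and put
$$
\hat B=(\hat\Sigma+I/K)^{-1}\hat D,\qquad
\hat\beta=\tilde\beta-(\hat B^\top\hat D)^{-1}\hat B^\top M(\tilde\beta). \tag{8}
$$
Let $\hat C(\cdot;\hat\beta)$ be (5) computed with the margins at $\hat\beta$.

**Theorem 2.5.** *Under Assumptions 2.2 and 2.3, the matrix $I_*=E\{(\Pi S)(\Pi S)^\top\}$ is nonsingular. The estimators $\hat\beta$ and $\hat C(u;\hat\beta)$ are asymptotically linear with influence functions*
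$$
I_*^{-1}\Pi S\qquad\text{and}\qquad \phi_u-E(\phi_uS^\top)I_*^{-1}\Pi S. \tag{9}
$$
*After centering and scaling by $\sqrt n$, they converge jointly to a tight Gaussian limit, the second component in $\ell^\infty(V)$. If Assumption 2.1(b) also holds, then (9) gives the efficient influence functions in the model where $\beta$, $C$, and $\mu$ are all unknown.*

## 3. Example

Suppose that the margins are known, $C$ is the independence copula, and the $P_j$ are independent with distribution functions $G_j$ supported in a compact subset of $(0,1)$. For $u\in V$, define
$$
L_j(t)=\int_{t\vee u_j}^1\frac{ds}{s^2G_j(s)},\qquad
f_j(t)=u_j\left\{L_j(t)-\frac{1(t>u_j)}{tG_j(t)}\right\},
$$
and let $\zeta_j=E\{f_j(U_j)|X,R_j\}$. This is the influence function of the reversed Kaplan–Meier estimator. Since $\int_0^tf_j=u_jtL_j(t)$, direct integration gives
$$
E(\zeta_j|U_j)=1(U_j\le u_j)-u_j,\qquad E\zeta_j^2=u_j^2L_j(u_j).
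$$

Consider $\sum_{|J|\ge2}\prod_{j\in J}\zeta_j\prod_{j\notin J}u_j$. It is a score of the form constructed in Appendix A.4. Its conditional mean given $U$ differs from that of $\psi_u$ by a sum of univariate functions, so it is also a gradient. By Theorem 2.3 it equals $\phi_u$, and
$$
E\phi_u^2=\Big(\prod_ju_j^2\Big)\sum_{|J|\ge2}\ \prod_{j\in J}L_j(u_j). \tag{10}
$$

Table 1 evaluates (10) when each $P_j$ is uniform on $[0.45,0.95]$, so that 70% of the claims are zero. In this example, most of the variance of the partial empirical copula is avoidable, as is most of its growth from two coverages to three.

**Table 1.** Asymptotic variances at $u=(0.5,\dots,0.5)$.

| $d$ | Partial empirical copula | Proposed estimator | Ratio |
|---|---|---|---|
| 2 | 18.75 | 0.601 | 31 |
| 3 | 109.38 | 0.916 | 119 |

## 4. Conclusions

With known margins, a regression adjustment of the partial empirical copula attains the exact local minimax risk for every copula and every portfolio. Under a positivity condition it is also efficient in the classical sense, and this extends to regular parametric margins under Assumption 2.1(b). Without a positivity condition, classical efficiency at every copula can be impossible.

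The results have limits. They are asymptotic, concern a fixed dimension, and apply on the region $V$. Theorem 2.2 is proved only for known margins. The growth condition on $K$ is conservative, and we have not studied its choice in finite samples. Like the partial empirical copula, $\hat C$ need not itself be a copula.

## Appendix: Proofs

Write $\|\cdot\|_2$ for the $L_2$ norm of a function of one observation, and $\mathbb G_n=\sqrt n(\mathbb P_n-E)$. Put
$$
e_v=1(R\le v)-C(v)1(P\le v)=1(P\le v)\{1(U\le v)-C(v)\}.
$$
We use the standard maximal inequalities for VC classes, chaining, and the convolution and local asymptotic minimax theorems from van der Vaart and Wellner (1996, secs. 2.2, 2.8, 2.14, and 3.11).

### A.1. Preliminaries

**Lemma A.1.** *Let $v\in[0,1]^d$ and let $a$ be bounded. If $E\{a(X)1(P\le v)\}=0$, or if $v$ is marginal, then $a(X)e_v\in\mathcal N$. Moreover, $\mathcal N$ contains every square integrable function of $(X,R_j)$ with conditional mean zero given $X$.*

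*Proof.* We may assume $G(v)>0$. At the grid points $\lceil kv\rceil/k$, the functions $w$ and $g$ converge pointwise to $1(P\le v)$ and $1(R\le v)$. Hence
$$
[a(X)G(v)-E\{a(X)1(P\le v)\}]\,e_v\in\mathcal N
$$
for $a=a_i$. This extends to bounded $a$ because the $a_i$ span a dense subspace of $L_2(\mu)$. For marginal $v$, (4) also gives $e_v\in\mathcal N$. This proves the first assertion.

For $v$ marginal in direction $j$, the functions $a(X)e_v$ are of the kind in the second assertion. If a function $h$ of that kind is orthogonal to all of them, then $E\{h1(R_j\le t)|X\}=0$ for every rational $t$. Thus $h=0$. ∎

Let $\Sigma=E(\chi\chi^\top)$, and define
$$
\alpha(h)=(\Sigma+I/K)^{-1}E(\chi h),\qquad \Pi_nh=\alpha(h)^\top\chi.
$$
The operator $\Pi_n$ is a self-adjoint contraction, and $\alpha(h)$ minimizes $\|h-\alpha^\top\chi\|_2^2+|\alpha|^2/K$. Consequently,
$$
|\alpha(h)|\le\sqrt K\|h\|_2,\qquad \sup|\Pi_nh|\le K\|h\|_2,\qquad \|\Pi_nh-\Pi h\|_2\to0. \tag{A.1}
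$$
The first two bounds follow by comparison with $\alpha=0$. For the third, comparison with fixed finite linear combinations gives $\limsup\|h-\Pi_nh\|_2\le\|h-\Pi h\|_2$. Since $\Pi_nh\in\mathcal N$, Pythagoras' theorem completes the argument.

### A.2. Proof of Theorem 2.1

Write $Z_n=O_L(r_n)$ if each moment of $Z_n/r_n$ is bounded by a constant depending only on its order, $d$, and $\pi$. For a fixed function $f$ with $|f|\le1$, the suprema over $u$ of $|\mathbb G_n\{f1(R\le u)\}|$ and $|\mathbb G_n\{f1(P\le u)\}|$ are $O_L(1)$.

Let $\hat G(u)=\mathbb P_n1(P\le u)$. Even when $\hat G(u)=0$, we have at $u$
$$
\tilde C-C-\mathbb P_n\psi_u=\frac{(\tilde C-C)(G-\hat G)}{G},\qquad
\mathbb P_n|\hat\psi_u-\psi_u|\le|\tilde C-C|+\frac{|G-\hat G|}{G}.
$$
Since $|\tilde C-C|\le1$, the first identity gives $\sup_V|\tilde C-C|=O_L(n^{-1/2})$. Its right side is therefore $O_L(n^{-1})$, uniformly on $V$.

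Each contrast is a polynomial of degree at most two in averages of bounded variables. Bounding entry by entry gives
$$
|M-\mathbb P_n\chi|=O_L(\sqrt K/n),\qquad |M|=O_L(\sqrt{K/n}),
$$
$$
|\hat\Sigma-\Sigma|=O_L(K/\sqrt n),\qquad
\sup_V|\mathbb P_n(\hat\chi\hat\psi_u)-E(\chi\psi_u)|=O_L(\sqrt{K/n}).
$$
With $\alpha_u=\alpha(\psi_u)$,
$$
\hat\alpha_u-\alpha_u=(\hat\Sigma+I/K)^{-1}\{\mathbb P_n(\hat\chi\hat\psi_u)-E(\chi\psi_u)-(\hat\Sigma-\Sigma)\alpha_u\}.
$$
The inverse has operator norm at most $K$. By (A.1), this difference is $O_L(K^{5/2}/\sqrt n)$ uniformly on $V$. Putting $\phi_{n,u}=\psi_u-\Pi_n\psi_u$, we obtain
$$
\sup_V|\sqrt n\{\hat C(u)-C(u)\}-\mathbb G_n\phi_{n,u}|=O_L(K^3/\sqrt n). \tag{A.2}
$$

Let $G_j$ be the distribution function of $P_j$, and define
$$
\rho(u,v)^2=\sum_j\{|u_j-v_j|+|G_j(u_j)-G_j(v_j)|\}. \tag{A.3}
$$
The covering numbers of $(V,\rho)$ grow polynomially. For every copula, $\|\psi_u-\psi_v\|_2$ is at most a constant times $\rho(u,v)$, with the constant depending only on $d$ and $\pi$.

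The functions $\psi_u$ form a bounded class of VC type. By (A.1), Bernstein's inequality, and $K\le\sqrt n$, the increment $\mathbb G_n\Pi_n(\psi_u-\psi_v)$ has subexponential norm $O\{\rho(u,v)\}$. Chaining shows that $\mathbb G_n\phi_{n,u}$ is asymptotically $\rho$-equicontinuous and that its supremum is $O_L(1)$. Both statements are uniform over copulas.

For fixed $C$, (A.1) gives $\mathbb G_n(\phi_{n,u}-\phi_u)\to0$ in $L_2$. Weak convergence follows, and the limit has $\rho$-continuous paths.

Finally, $\sup|\hat\phi_u-\phi_{n,u}|=O_P(K^3/\sqrt n)$, and $\mathbb P_n(\phi_{n,u}\phi_{n,v})$ has variance $O(K^2/n)$. This proves consistency of the covariance estimator. ∎

### A.3. Proof of Theorem 2.2

*Upper bound.* Let $C_n\to C$ uniformly, and sample from $C_n$. The bounds of Section A.2 are uniform over copulas, and $\sup|\phi_{n,u}|=o(\sqrt n)$. By Lindeberg's theorem, every subsequence therefore has a further subsequence along which $\sqrt n(\hat C-C_n)$ converges to a centered Gaussian process $\mathbb C'$. The second moment of its norm converges as well.

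Let $h=\sum_ib_i\psi_{u_i}$ be a finite combination, and let $\alpha$ be a fixed finite coefficient vector. Under $C_n$, for large $n$,
$$
\|h-\Pi_nh\|_2^2\le\|h-\alpha^\top\chi\|_2^2+|\alpha|^2/K.
$$
The right side converges to $\|h-\alpha^\top\chi\|_2^2$ computed under $C$. Indeed, the centering constants converge, and for each $x$ the integrand is bounded and continuous in $U$ outside finitely many coordinate hyperplanes.

Taking the infimum over $\alpha$ shows that the covariance of $\mathbb C'$ is dominated by that of $\mathbb C$. Anderson's inequality gives $E\|\mathbb C'\|^2\le E\|\mathbb C\|^2$. As $C_n$ was arbitrary, the left side of (7) is at most $E\|\mathbb C\|^2$.

*Lower bound.* We construct nearby copulas whose data can be simulated from a finite model. We then show that every gradient in that model is a combination of partial empirical copulas.

**Step 1: A finite model.** Fix a small $\delta>0$ and put $\theta=1-\delta$. Let $t_l=\theta^{L-l}$ for $1\le l\le L$, with $L$ so large that $t_1\le\delta$. Together with $t_0=0$, these points divide the cube into cells, which we label by their upper corners. A bar denotes coordinatewise rounding up to $\{t_1,\dots,t_L\}$.

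Let $c(z)>0$ be the mass of cell $z$ under $\theta C+\delta C^\perp$, where $C^\perp$ is the independence copula. Let $\eta$ range over small arrays whose one-dimensional marginal sums vanish. Spreading the masses $c+\eta$ uniformly over the cells gives a copula $H_\eta$.

Draw $U\sim H_\eta$. With probability $\theta$, set $U'=\theta U$. Otherwise draw $U'$ uniformly from $(\theta,1]^d$. The distribution $C_\eta$ of $U'$ is a copula within uniform distance $O(\delta)$ of $C$. It belongs to $\mathcal B_\varepsilon$ when $\delta$ and $\eta$ are small.

The observation $(X,U'\vee P)$ can be simulated from $(X,\bar U\vee\bar P)$ without knowing $\eta$. Only the branch $U'=\theta U$ needs checking.

- If $\bar U_j>\bar P_j$ or $\bar P_j=t_1$, the interval containing $U_j$ is known, and we draw uniformly from it.
- Otherwise $\bar U_j\le\bar P_j=t_l$ with $l\ge2$. Then $U'_j\le\theta t_l=t_{l-1}<P_j$, so $U_j'\vee P_j=P_j$.

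It therefore suffices to bound the risk when $(X,\bar U\vee\bar P)$ is observed. This is a smooth finite-dimensional model in $\eta$.

**Step 2: Its information bound.** For grid points $v\in V$, the parameter $H_\eta(v)$ has a gradient of the form (2). Let $\phi^*(\bar P,\bar U\vee\bar P)$ be the efficient influence function of $\sum_vb_vH_\eta(v)$ at $\eta=0$, where $b_v=0$ for $v\notin V$. Any such function has an expansion
$$
\phi^*(p,z\vee p)=\sum_{v\ge p}\lambda_v(p)1(z\le v).
$$
The gradient identity says that the function
$$
z\longmapsto\sum_v\big[E\{\lambda_v(\bar P)1(P\le v)\}-b_v\big]1(z\le v)
$$
is orthogonal to every $\eta$. It is thus a sum of univariate functions. The indicators $1(z\le v)$ are linearly independent, and those with marginal $v$ span the sums of univariate functions. Hence the bracket vanishes for every nonmarginal $v$.

Now evaluate $\phi^*$ under the original copula $C$. Then
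$$
\phi^*-E_C(\phi^*|X)=\sum_v\lambda_v(\bar P)e_v.
$$
By Lemma A.1, this differs from $\sum_{v\in V}b_v\psi_v$ by an element of $\mathcal N$. Since $c$ dominates $\theta$ times the cell masses of $C$,
$$
\operatorname{var}\Big\{\sum_{v\in V}b_v\mathbb C(v)\Big\}\le E_C(\phi^{*2})\le\theta^{-1}E_c(\phi^{*2}). \tag{A.4}
$$

**Step 3: Passage to the limit.** By multilinear interpolation at $(u/\theta)\wedge1$,
$$
C_\eta(u)=\theta\sum_v\omega_v(u)H_\eta(v)+\text{a term free of }\eta.
$$
Here $\omega_v(u)\ge0$, and corners with a zero coordinate are omitted. Because $t_{l-1}=\theta t_l$ for $l\ge2$, every remaining corner with positive weight satisfies $v\ge u$ and $|v-u|=O(\delta)$. In particular, it lies in $V$ whenever $u$ does.

The local asymptotic minimax theorem, (A.4), and Anderson's inequality now bound the left side of (6) from below by
$$
\theta^3E\Big\|\sum_v\omega_v(\cdot)\mathbb C(v)\Big\|^2.
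$$
Let $\delta\downarrow0$. If all $u_j>0$, the weights eventually sum to one, and $\rho(u,v)\to0$ by right continuity of the $G_j$. The sum therefore converges to $\mathbb C(u)$. If some $u_j=0$, both are zero. Fatou's lemma gives (6), and hence equality in (7). ∎

### A.4. Proof of Theorem 2.3

The population versions of the contrasts vanish throughout the model. Differentiating them along a path shows that every score is orthogonal to $\mathcal N$. Differentiating $C(u)=\Pr(R\le u)/G(u)$ shows that $\psi_u$ is a gradient. Thus $\phi_u$ is also a gradient, and $\hat C$ is regular by Section A.2.

It remains to find a linear space of scores that is dense among the mean-zero elements of $\mathcal N^\perp$. Let $Q$ be the law of $W$, and define $\mathcal Af=E\{f(W)|X,R\}$ for $f\in L_2(Q)$.

**Step 1: Construction of scores.** Suppose that $E(f|W_j)=0$ for all $j$. The nonnegative measure $\{1+tf1(|tf|\le1)\}Q$ has margins $(1+r_j)Q_j$, where
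$$
\int|r_j|\,dQ_j\le E\{|tf|1(|tf|>1)\}=o(t^2).
$$
We repair these margins by the rounding device of Altschuler, Weed, and Rigollet (2017). Divide the density by $\prod_j\max(1,1+r_j)$, so that each margin is dominated by $Q_j$. Then add the product of the marginal deficits, normalized to their common total mass.

The result $Q_t$ has exactly the margins of $Q$, and the repair has total variation $o(t^2)$. Thus $Q_t$ is differentiable in quadratic mean with score $f$. Spreading the atom at $m_j$ uniformly over $[0,m_j]$ in each coordinate turns $Q_t$ into a copula and does not affect the observations.

Varying $\mu$ at the same time shows that $b(X)+\mathcal Af$ is a score for every centered $b\in L_2(\mu)$. We must therefore approximate by such $\mathcal Af$ any $h\perp\mathcal N$ with $E(h|X)=0$.

**Step 2: The structure of $h$.** By Lemma A.1, $E\{h1(U\le v)|X\}$ is constant on $\{P\le v\}$ for each $v$. Apply this at all rational points above a given $v$ with $G(v)>0$. It follows that, for some square integrable $h_v$,
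$$
E(h\mid X,U\vee v)=h_v(U\vee v)\quad\text{on }\{P\le v\}. \tag{A.5}
$$
The lemma also gives
$$
E(h\mid X,R_j)=0. \tag{A.6}
$$

Under (a), take $f=h_m$. By (A.6), $E(f|W_j)=0$. For rational $v\ge m$, the constant above can be evaluated on $\{P=m\}$, where it equals $E\{f1(U\le v)\}$. Hence $E\{(h-\mathcal Af)1(R\le v)|X\}=0$ for all rational $v$. Thus $h=\mathcal Af$, which completes case (a).

**Step 3: Approximation without the marginal constraints.** Assume (b). Let $W^J$ agree with $W$ on $J$ and with $m$ elsewhere. For any nonnegative $s$ that vanishes outside $[0,t]^d$, condition (b) gives
$$
Es(W^J)\le c_t^{-1}Es(W). \tag{A.7}
$$

We show that $h$ is in the closure of the range of $\mathcal A$. It suffices to prove $E(hz)=0$ for every square integrable function $z$ of $(X,R)$ with $E(z|W)=0$. For $t\ge\bar p$, the event $\{W\in[0,t]^d\}$ is determined both by $W$ and by $R$. Letting $t\uparrow1$ afterward, we may assume that $z$ vanishes outside this event.

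Regard $z$ as a function of $(X,W)$, and put
$$
z_J=\sum_{J'\subseteq J}(-1)^{|J\setminus J'|}z(X,W^{J'}).
$$
Then $z=\sum_Jz_J$. By (A.7), each $z_J$ is square integrable and satisfies $E(z_J|W)=0$. It is a function of $(X,R_J)$. It vanishes unless $U_j>P_j$ for every $j\in J$, because otherwise its terms cancel in pairs.

Apply (A.5) to rational $v$ with $v_j=1$ outside $J$. On the event $\{P_j\le v_j<U_j\text{ for all }j\in J\}$, it expresses $E(h|X,R_J)$ as a function of $U_J$ alone. The functions obtained from $v$ and $v'$ agree where both are defined, as one sees by using $v\vee v'$. These countably many events cover $\{U_j>P_j\text{ for all }j\in J\}$.

On this last event, therefore, $E(h|X,R_J)=s_J(U_J)$ for a single function $s_J$. Fubini's theorem gives
$$
E(hz_J)=E\{s_J(U_J)z_J\}=0.
$$
Summing over $J$ proves the claim.

**Step 4: Restoring the marginal constraints.** Choose $f$ with $\|\mathcal Af-h\|_2\le\epsilon$. The vector $Z=U\vee(\bar p,\dots,\bar p)$ is always observed, and (A.5) gives $E(h|X,Z)=h^+(Z)$ for some $h^+$. Replace $f$ by $f+h^+(Z)-E(f|Z)$. The added term equals $E(h-\mathcal Af|X,Z)$, so now $\|\mathcal Af-h\|_2\le2\epsilon$.

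Let $r_j=E(f|W_j)$. By (A.6), $r_j$ has mean zero, vanishes for $W_j>\bar p$, and satisfies
$$
\|E(r_j|X,R_j)\|_2=\|E(\mathcal Af-h|X,R_j)\|_2\le2\epsilon.
$$
Define
$$
f_j=\frac{r_j(W_j)\,1(W=W^{\{j\}})}{\Pr(W=W^{\{j\}}\mid W_j)}.
$$
By (b), $f_j\in L_2(Q)$. Moreover, $E(f_j|W_j)=r_j$, and $E(f_j|W_l)=0$ for $l\ne j$.

For any square integrable function $s$ of $(X,R)$, written as $s(X,W)$,
$$
E(f_js)=E\{r_j(W_j)\,s(X,W^{\{j\}})1(W_j\le\bar p)\}.
$$
The factor multiplying $r_j$ is a function of $(X,R_j)$. By (A.7), its norm is at most $c_{\bar p}^{-1/2}\|s\|_2$. Hence $\|\mathcal Af_j\|_2\le2\epsilon c_{\bar p}^{-1/2}$.

The function $f-\sum_jf_j$ satisfies the constraints of Step 1, and its image under $\mathcal A$ is within $O(\epsilon)$ of $h$. ∎

### A.5. Proof of Theorem 2.4

*The family.* Partition $(\frac12,1)$ into intervals $B_l$ of length $2^{-l-1}$, $l\ge1$. Divide $B_l$ into $N_l$ equal blocks, with $N_l$ chosen below. Let $\tau=-1$ on $[0,\frac14]$ and $\tau=1$ on $(\frac14,\frac12]$. On each block, let $\tau$ equal 1 on one half and $-1$ on the other, in either order. Choose numbers $\xi_l\in[-\frac12,\frac12]$.

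Draw $U_2$ uniformly and set $Z_1=\tau(U_2)$. Draw $Z_3\in\{-1,1\}$ with conditional mean $\xi_l\tau(U_2)$ on $B_l$ and conditional mean zero on $[0,\frac12]$. For $j=1,3$, draw $U_j$ uniformly from the upper or lower half of $(0,1)$ according to the sign of $Z_j$, using independent randomization. Both signs have mean zero, so this defines a copula.

For any copula, write $Z_j=\operatorname{sign}(U_j-\frac12)$ and $r=E(Z_1Z_3)$. Then $C(u)=(1+r)/4$. In our family, $r=\sum_l2^{-l-1}\xi_l$, so $|r|\le\frac14$.

*The information bound.* Policies with $P_3=1$ reveal whether $Z_1=\tau(U_2)$. Failure of this equality is a null event, so it has probability $o(t^2)$ along any path that is differentiable in quadratic mean. Thus $E\{\tau(U_2)Z_3\}$ and $E(Z_1Z_3)$ have the same derivative along every such path.

The first product is observed when $P_1=1$, and the second when $P_2=1$. Pooling these two classes shows that
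$$
\tfrac38(Z_1Z_3-r)\,1(P_3=\tfrac14)
$$
is a gradient of $C(u)$. Its variance is $3(1-r^2)/32\le3/32$.

*Unattainability.* Put independent uniform priors on the $\xi_l$, and orient the blocks by independent fair coins. Fix $l$. Reveal to the estimator all $\xi_i$ with $i\ne l$, and the values of $\tau$ outside $B_l$.

With probability at least $1-n^2/N_l$, no two observed values of $U_2$ lie in the same block of $B_l$. On this event, the signs observed alongside values in $B_l$ are independent fair coins, whatever the value of $\xi_l$. Only policies with $P_2=1$ then carry information about $\xi_l$. They provide about $n/3$ independent signs $Z_1Z_3$ with mean $r$.

In this Bernoulli experiment, the Bernstein–von Mises theorem shows that the centered posterior of $\sqrt n\,C(u)$ is asymptotically normal. Its variance is
$$
3(1-r^2)/16\ge45/256.
$$
The Bernoulli experiment does not depend on the block counts. We can therefore choose $n_l\uparrow\infty$ first, and then $N_l=n_l^3$, so that every estimator satisfies
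$$
E_{\rm prior}\Pr\{\sqrt{n_l}\,|T_{n_l}-C(u)|\le1\}\le\Pr\{|N(0,45/256)|\le1\}+1/l.
$$
Fatou's lemma supplies a member of the family with the stated property. ∎

### A.6. Proof of Theorem 2.5

By Lemma A.1, the components of each $S_j$ lie in $\mathcal N$. If $b^\top\Pi S=0$, then $\|b^\top S_j\|_2^2=E(b^\top S\cdot b^\top S_j)=0$ for all $j$, so $b=0$. Thus $I_*$ is nonsingular.

A superscript $\beta$ indicates that $P$ and $R$ are computed at $\beta$. Differentiability in quadratic mean gives, uniformly over $|f|\le1$,
$$
E_\beta f-Ef=E(fS^\top)(\beta-\beta_0)+o(|\beta-\beta_0|). \tag{A.8}
$$
All bounds below are uniform over $u\in V$ and $|\beta-\beta_0|\le L/\sqrt n$, for any fixed $L$.

**Step 1: The partial empirical copula.** Assumption 2.2 gives $\|e_u^\beta-e_u\|_2\to0$. Since $E_\beta e_u^\beta=0$, (A.8) implies
$$
Ee_u^\beta=-E(e_uS^\top)(\beta-\beta_0)+o(n^{-1/2}).
$$

We next show that $\mathbb G_n(e_u^\beta-e_u)=o_P(1)$. For one deterministic sequence of values of $\beta$, this follows from the VC maximal inequality, applied to each of the two indicators in $e_u^\beta$. For uniformity, cover the parameter ball by a bounded number of balls of radius $\epsilon/\sqrt n$. Within each ball, the indicators are bracketed by those at its center, with $u$ moved by $O(\epsilon/\sqrt n)$.

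Under the law at that center, the coordinates of $P^\beta$ and $R^\beta$ have bounded densities, so the brackets have probability $O(\epsilon/\sqrt n)$. The squared Hellinger distance from the true law is $O(1/n)$. Their true probability is therefore $O(\epsilon/\sqrt n+1/n)$. Letting $\epsilon\downarrow0$ proves the claim, and
$$
\tilde C^\beta(u)-C(u)=\mathbb P_n\psi_u-E(\psi_uS^\top)(\beta-\beta_0)+o_P(n^{-1/2}). \tag{A.9}
$$
Bracketing at $\beta_0$ also gives $\mathbb P_n|\hat\psi_u^\beta-\psi_u|=O_P(n^{-1/2})$.

**Step 2: The contrasts.** The population contrasts vanish when they are computed at $\beta$ and the data are drawn at $\beta$. By (A.8), their derivative at $\beta_0$, with the data law held fixed, is
$$
D=-E(\chi S^\top).
$$
Each contrast has first derivatives $O(k_n)$ and second derivatives $O(k_n^2)$, and $k_n^2\le K$. Taylor's theorem gives
$$
M(\beta)=\mathbb P_n\chi+D(\beta-\beta_0)+O_P(K^{3/2}/n),\qquad |M(\beta)|=O_P(\sqrt{K/n}).
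$$
Similarly, $|\hat D-D|$ and $|\hat\Sigma^\beta-\Sigma|$ are $O_P(K^{3/2}/\sqrt n)$.

Put $B=(\Sigma+I/K)^{-1}D$. By (A.1),
$$
|B|=O(\sqrt K),\qquad B^\top\chi=-\Pi_nS,\qquad B^\top D\to I_*.
$$
The matrix identity of Section A.2 shows that $|\hat B-B|$ and $|\hat\alpha_u^\beta-\alpha_u|$ are $O_P(K^3/\sqrt n)$. Since $K^7/n\to0$, substitution in (8) yields
$$
\hat\beta-\beta_0=I_*^{-1}\mathbb P_n\Pi S+o_P(n^{-1/2}).
$$

Next, $\alpha_u^\top D=-E\{\psi_u(\Pi_nS)^\top\}$ converges uniformly to $-E\{(\Pi\psi_u)S^\top\}$. Together with (A.9), this gives
$$
\hat C(u;\hat\beta)-C(u)=\mathbb P_n\phi_{n,u}-E(\phi_uS^\top)(\hat\beta-\beta_0)+o_P(n^{-1/2}).
$$
The influence functions (9) and the joint weak convergence now follow from Section A.2.

**Step 3: Efficiency.** Consider a path with score $h$ and $\beta_t=\beta_0+tb+o(t)$. Differentiating the population contrasts gives $\Pi(h-b^\top S)=0$. Hence
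$$
b=E\{(I_*^{-1}\Pi S)h\}.
$$
Differentiating the identity $C(u)=\Pr(R\le u)/G(u)$, as in Step 1, shows that the derivative of $C(u)$ is
$$
E\{\psi_u(h-b^\top S)\}=E\{\phi_u(h-b^\top S)\}.
$$
Thus the functions in (9) are gradients.

Under Assumption 2.1(b), Section A.4 places every mean-zero element of $\mathcal N^\perp$ in the closed linear span of the scores. That span also contains the components of $S$. It therefore contains $\phi_u$ and the components of $\Pi S=S-(S-\Pi S)$. The gradients in (9) are consequently the efficient influence functions. ∎
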